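# Sketched Adaptive Federated Learning: Linear Speedup and Convergence with a Vanishing Stabilizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched adaptive federated learning (SAFL) transmits $b$ random linear measurements of each update and runs AMSGrad on the reconstruction. Its existing guarantee replaces the number of parameters by the intrinsic dimension $\mathcal I$ of the Hessian. That guarantee is at best of order $\sqrt{\mathcal I/T}$ after $T$ rounds, however large the sketch or the number of clients. It is also polynomial in the inverse of AMSGrad's stabilizer $\epsilon$.

For the same algorithm with $C$ clients and $K$ local steps, we prove the high-probability rate $\tilde O\big(\sqrt{(1+\mathcal I/b)/(CKT)}+(1+\mathcal I/b)/T\big)$ for Gaussian, Rademacher and Hadamard sketches. We also prove an $\tilde O(1/\sqrt T)$ rate that depends on $\epsilon$ only logarithmically. We assume no bound on gradients or heterogeneity, and the Hessian eigenvectors may vary arbitrarily. The main tool is a dimension-free bound on Taylor remainders under arbitrary sub-Gaussian perturbations. A counterexample shows that the sketching properties assumed previously do not suffice in this setting.

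## 1 Introduction

A round of federated learning (FL) with $d$ parameters costs each client $d$ numbers in each direction. A shared linear sketch lowers this to $b\ll d$. The reconstruction error, however, has squared norm about $d/b$ times that of the update. Analyses based on smoothness alone therefore lose in rounds what they save per round (Song et al., 2023).

Chen, Li and Banerjee (2024), henceforth CLB, combine sketching with AMSGrad and propose to avoid this loss through the Hessian spectrum. Suppose that the loss is $L$-smooth with initial value $\Delta$, its absolute Hessian eigenvalues sum to at most $\mathcal IL$, and all gradients are bounded by $G_0$. Their main theorem bounds the average squared gradient norm with only logarithmic dependence on $d$. It leaves three problems.

First, under any tuning the bound is at least of order $G_0\sqrt{\mathcal IL\Delta/T}$. Larger sketches, more clients and exact gradients do not lower this floor.

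Second, the bound contains $1/\epsilon^2$. Once $\epsilon\le\eta G_0$, where $\eta$ is the local learning rate, it is weaker than the assumed bound $G_0^2$. Yet small $\epsilon$ is the regime in which the preconditioner matters.

Third, the proof applies a concentration inequality for fixed test vectors to preconditioned Hessian eigenvectors. Both the preconditioner and the eigenvectors depend on the sketch.

We resolve these problems without changing the algorithm. The contributions are as follows.

(1) We prove linear speedup in $C$, $K$ and $b$, the last up to $b\approx\mathcal I$ (Theorem 3.1). With enough samples per round, gradient norm $\zeta$ costs $\tilde O(\mathcal IL\Delta/\zeta^2)$ transmitted numbers per client. The bound of CLB requires order $\mathcal IL\Delta G_0^2/\zeta^4$.

(2) We prove an $\tilde O(1/\sqrt T)$ rate for arbitrarily small $\epsilon$, in which $d$ and $1/\epsilon$ appear only inside logarithms (Theorem 4.1).

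(3) We construct a sketch with all three properties assumed by CLB on which SAFL stalls for $d^{1/13}$ rounds, although $\mathcal IL=O(1)$ (Proposition 5.1). Our theorems use independent column signs, which all the sketches named by CLB have.

## 2 Related Works

**Sketching and curvature.** Yue et al. (2023), Shrivastava et al. (2024) and Flynn et al. (2024) use the Hessian spectrum to analyze non-adaptive sketched methods. A conference version of CLB (Chen et al., 2025) also reports logarithmic dependence on $d$. Our comparisons refer to the arXiv text.

The closest result under a purely pointwise spectral condition is due to Akiyama (2026). It gives the rate $O(\mathcal IL\Delta/T)$ in expectation for the Gaussian two-point method, without momentum or preconditioning, and leaves subspace and sparse estimators open. For $b=1$ and exact gradients, our rate agrees with it up to logarithms. We cover structured sketches, the speedup in $b$, local training and AMSGrad, with high probability.

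**Sub-Gaussian vectors.** Hsu et al. (2012) bound quadratic forms of sub-Gaussian vectors with dependent coordinates. Our Lemma 3.2 is a non-quadratic, non-convex counterpart. It rests on the comparison theorem of van Handel (2025) and the coupling of Hua, Song and Tudose (2026). Chen and Sanz-Alonso (2026) earlier used that coupling to prove concentration for moment tensors. Akiyama (2026) bounds Taylor remainders in expectation in the Gaussian case.

**Adaptive learning rates.** AMSGrad is due to Reddi et al. (2018), and telescoping its monotone preconditioner is standard (Chen et al., 2019). Défossez et al. (2022) obtain logarithmic dependence on $1/\epsilon$ for uncompressed Adam and AdaGrad, with an explicit factor $d$. Dbouk et al. (2026) observe that the second moments of random-direction estimators track the whole gradient norm. Section 4 exploits this effect. Our use of induction on the loss to avoid gradient bounds follows CLB.

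## 3 Sketched Adaptive FL with Linear Speedup

Products, quotients and inequalities between vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{L_p}$ for moments. The constants in $\lesssim$ and $O(\cdot)$, and the small constant $c_0>0$, depend only on $\beta_1,\beta_2\in[0,1)$. The notation $\tilde O$ also hides logarithms.

### 3.1 The SAFL Algorithm

The objective is $\mathcal L=\frac1C\sum_{c=1}^C\mathcal L^c$ on $\mathbb R^d$.

> **Algorithm 1 (SAFL with AMSGrad, from CLB).** Start at $x_1$ with $m_0=v_0=\hat v_0=0$. For $t=1,\dots,T$:
>
> 1. Client $c$ sets $x^c_{t,0}=x_t$ and takes $K$ steps $x^c_{t,k+1}=x^c_{t,k}-\eta g^c_{t,k}$.
> 2. It uploads $R_t(x_t-x^c_{t,K})$, where $R_t\in\mathbb R^{b\times d}$ is shared. The server broadcasts the average $\bar m_t$.
> 3. Every participant computes
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)R_t^\top\bar m_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)(R_t^\top\bar m_t)^2,$$
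> $$\hat v_t=\max(\hat v_{t-1},v_t),\qquad x_{t+1}=x_t-\kappa\,m_t/(\sqrt{\hat v_t}+\epsilon).$$

### 3.2 Random Sketching

Fix a failure probability $\delta\in(0,1)$.

**Property 1 (Random Signs).** $R_t=A_tD_t$, where $D_t$ is diagonal with independent uniform signs. All the $A_t$ and $D_t$ are independent of each other and of the data sampling.

**Property 2 (Incoherence).** For some $\mu\in[b^{-1/2},2]$, the following holds with probability at least $1-\delta/4$. For all $t\le T$, the diagonal entries of $A_t^\top A_t$ lie in $[1/2,2]$ and the other entries lie in $[-\mu,\mu]$.

**Property 3 (Spreading, used only in Section 4).** For all $t$, $i$ and $g\in\mathbb R^d$,
$$\mathbb P\big(|(R_t^\top R_tg)_i|\ge\|g\|/(2\sqrt b)\big)\ge p_0>0.$$

We call three families *dense*: Rademacher sketches, subsampled randomized Hadamard transforms (SRHT) with independently sampled rows, and Gaussian sketches with $b$ at least a large constant times $\log(4dT/\delta)$. They have $\mu^2\lesssim\log(4dT/\delta)/b$ and $p_0\gtrsim1$. Count-Sketch has $\mu=1$ and $p_0\gtrsim1/b$. Appendix A verifies these claims.

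### 3.3 Convergence Analysis

**Assumption 1 (Smooth Losses).** Each $\mathcal L^c$ is nonnegative and $C^2$, with $\|\nabla^2\mathcal L^c\|\le L$.

**Assumption 2 (Intrinsic Dimension).** For some $\mathcal I\ge1$ and all $x$, $\|\nabla^2\mathcal L(x)\|_*\le\mathcal IL$.

**Assumption 3 (Sub-Gaussian Noise).** Given all earlier draws, the error $e=g^c_{t,k}-\nabla\mathcal L^c(x^c_{t,k})$ has mean zero and satisfies $\mathbb P(\|e\|\ge s)\le2e^{-s^2/\sigma^2}$ for $s>0$.

Fix $\Delta>0$ with $\Delta\ge\mathcal L(x_1)$, and define
$$G=\sqrt{L\Delta}+\sigma,\qquad\lambda=\log\frac{4T}\delta,\qquad\ell=\log\left[\frac{4dbT}{\delta}\Big(\frac G{\sqrt{L\Delta}}+\frac{\eta KG}\epsilon\Big)\right],$$
$$\Gamma=\lambda+\ell^2\mu^2\mathcal I,\qquad\Gamma_0=\ell^4\mu^2(\mathcal I+b).$$

**Theorem 3.1.** *Let Assumptions 1–3 and Properties 1–2 hold. Suppose that $\eta$ and the effective step size $\gamma=\kappa\eta K/\epsilon$ satisfy*
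$$\frac1{LT}\le\gamma\le c_0\min\left\{\frac1{L\Gamma_0},\sqrt{\frac{CK\Delta}{L\sigma^2\lambda\Gamma T}}\right\},\qquad\eta KG\le c_0\min\left\{\frac{\epsilon}{\ell^{5/2}\mu\sqrt b},\frac1L\sqrt{\frac\Delta{\lambda\gamma T}}\right\}.\tag{1}$$
*Then, with probability at least $1-\delta$, we have $\max_{t\le T}\mathcal L(x_t)\le4\Delta$ and*
$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L(x_t)\|^2\lesssim\frac\Delta{\gamma T}.$$

**Remark 3.1 (Learning rates).** For any $\epsilon>0$ and admissible $\gamma$, condition (1) is met by taking $\eta$ small and $\kappa=\gamma\epsilon/(\eta K)$. If $\sigma>0$, the choice $\eta=1/(K\sqrt T)$ of CLB is admissible for all large $T$. The restriction $\gamma\ge1/(LT)$ excludes only bounds of order $L\Delta$ or more, which $x_1$ already meets.

Substituting the largest admissible $\gamma$ gives the following.

**Corollary 1 (Dense Sketches).** *Under the conditions of Theorem 3.1, with a dense sketch and the largest admissible $\gamma$, with probability at least $1-\delta$,*
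$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L(x_t)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{CKT}\,\lambda\Big(\lambda+\frac{\ell^3\mathcal I}b\Big)}+\ell^5\Big(1+\frac{\mathcal I}b\Big)\frac{L\Delta}T.$$

For $b\ge\ell^3\mathcal I$, the leading term is that of uncompressed minibatch SGD times $\log(4T/\delta)$. It contains neither $d$ nor $\mathcal I$. With $b\asymp\ell^3\mathcal I$ and $CK\ge\sigma^2/\zeta^2$, the bound reaches $\zeta^2$ in $\tilde O(L\Delta/\zeta^2)$ rounds.

### 3.4 Technical Results and Proof Sketch

Say that a random vector $X$ has **type $(r,\psi)$** if $\|\langle h,X\rangle\|_{L_p}\le r+\psi\sqrt p$ for every unit vector $h$ and every $p\ge1$. Such a vector need not be centered, and its norm may be of order $\psi\sqrt d$. Define
$$\mathsf R(x,y)=|\mathcal L(y)-\mathcal L(x)-\langle\nabla\mathcal L(x),y-x\rangle|+\tfrac1L\|\nabla\mathcal L(y)-\nabla\mathcal L(x)\|^2.$$

**Lemma 3.2.** *Let Assumptions 1–2 hold. For fixed $x$, any $X$ of type $(r,\psi)$, and $s\ge1$, with probability at least $1-e^{-s}$,*
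$$\mathsf R(x,x+X)\lesssim L\big(r^2+\psi^2(\mathcal I+s)\big).$$

**Second-order term.** Lemma 3.2 replaces the expansion in Hessian eigenvectors. The factor $\mathcal I$ multiplies only $\psi^2$, which for dense sketching noise is $\tilde O(1/b)$ times the squared norm of the update.

**Dependence of the preconditioner on the sketch.** Squaring removes the column signs, so the preconditioner sees them only through the $b$ numbers broadcast each round. A union bound over rounded broadcasts adds $\tilde O(b)\psi^2$ per round to $r^2$ and preserves the order of $\psi$. Its cost is therefore not multiplied by $\mathcal I$.

**First-order term.** We prove descent over blocks of about $1/(L\gamma)$ rounds. Within a block the noise cancels and the changes of the preconditioner telescope. Appendix B gives the full proof.

## 4 Convergence with a Vanishing Stabilizer

In Theorem 3.1, $\epsilon$ dominates $\sqrt{\hat v_t}$. The next result removes this requirement.

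**Theorem 4.1.** *Let Assumptions 1–3 and Properties 1–3 hold, and let $\beta_1^2<\beta_2$. Put $\mathcal J=\frac b{p_0}\big(\mu^2(\mathcal I+b)L\Delta+G^2\big)$. For any $\epsilon>0$, suppose that*
$$\eta\le\frac1{2LK\sqrt T},\qquad\kappa\le\frac{c_0\Delta}{\ell^3\sqrt{\mathcal JT}}.$$
*Then, with probability at least $1-\delta$, we have $\max_{t\le T}\mathcal L(x_t)\le4\Delta$ and*
$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L(x_t)\|^2\lesssim\frac\Delta{\kappa T}\Big(\ell G+\frac\epsilon{\eta K}\Big).$$

**Corollary 2 (Small Stabilizer).** *For a dense sketch, any $0<\epsilon\le\eta KG$, and the largest admissible $\kappa$, the bound of Theorem 4.1 is*
$$O\left(\ell^{9/2}\,G\sqrt{\frac{\mathcal IL\Delta+bG^2}T}\right).$$

The sketching noise takes over the role of $\epsilon$. After $O(\ell/p_0)$ rounds with averaged gradient norm above $\rho$, every coordinate of $\sqrt{\hat v_t}/(\eta K)$ is at least of order $\rho/\sqrt b$. Appendix C uses this to apply the block argument at each dyadic scale $\rho$, and bounds the remaining rounds separately.

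## 5 Bounded Vector Products Are Not Sufficient

CLB assume that the sketch is linear and unbiased, and that for all fixed unit vectors $v,h$ and all $\delta$,
$$\mathbb P\big(|\langle R^\top Rv,h\rangle-\langle v,h\rangle|\ge\log^{3/2}(d/\delta)/\sqrt b\big)=O(\delta).\tag{2}$$

**Proposition 5.1.** *Fix $\beta_1,\beta_2$, and let $C=K=b=1$ and $\sigma=0$. For all large $d$ there is a linear unbiased sketch satisfying (2) with the following property. For every $T\le d^{1/13}$ and all $\eta,\kappa,\epsilon>0$, there is a smooth loss $\mathcal L\ge0$ such that:*

- *$\mathcal L$, $\|\nabla\mathcal L\|$ and $\|\nabla^2\mathcal L\|_*$ are $O(1)$ everywhere;*
- *with probability $1-o(1)$, SAFL started at $0$ has $\|\nabla\mathcal L(x_t)\|=1$ for all $t\le T$.*

Read $\mathcal IL$ as a uniform bound on the sum of absolute eigenvalues, which is how the proof of CLB uses it. Their theorem with $\kappa=\epsilon=1$ and $\eta=T^{-1/2}$ would then give $\mathrm{polylog}(d)/\sqrt T$ on this instance. Under Assumption 2, some further condition such as Property 1 is therefore necessary. The proof is in Appendix D.

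## 6 Conclusion

Under a pointwise bound on the Hessian's nuclear norm, SAFL with a dense sketch of size about $\mathcal I$ attains the uncompressed minibatch rate up to logarithms. It also converges at rate $\tilde O(1/\sqrt T)$ with an arbitrarily small stabilizer. We have not optimized the logarithms or proved matching lower bounds. Our bounds give no speedup in $b$ for Count-Sketch, and Corollary 2 gives none in $b$, $C$ or $K$. Whether such speedups hold remains open.

## A Lemmas for Random Sketching

Write $\Omega=A^\top A$ and $u=R^\top Rg$, so that $u_i=D_i\sum_j\Omega_{ij}g_jD_j$.

**Verification of the properties.** All four families satisfy Property 1. For Rademacher sketches and SRHT, $\Omega_{ii}=1$ and each other entry is an average of $b$ independent signs. Hoeffding's inequality gives Property 2. Bernstein's inequality gives it for Gaussian sketches. For Count-Sketch, $\Omega_{ii}=1$ and the other entries are Bernoulli$(1/b)$.

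In every case $\mathbb E\Omega_{ij}^2\ge1/b$, so $\mathbb Eu_i^2\ge\|g\|^2/b$. Let $\mathsf k=\max_{i,j}\mathbb E\Omega_{ij}^4/(\mathbb E\Omega_{ij}^2)^2$, which is $O(1)$ for dense sketches and $b$ for Count-Sketch. The Khintchine and Minkowski inequalities give $\mathbb Eu_i^4\le3\mathsf k(\mathbb Eu_i^2)^2$. The Paley–Zygmund inequality yields Property 3 with $p_0=3/(16\mathsf k)$.

**Lemma A.1.** *Fix $g$, $s>0$, and $A$ obeying the bounds of Property 2. Let $\Lambda$ be the diagonal part of $\Omega$. There is a random vector $\xi$ with*
$$\|\xi\|_\infty\le2s\mu\|g\|,\qquad\mathbb Ee^{\langle h,\xi\rangle}\le e^{2s^2\mu^2\|g\|^2\|h\|^2}\quad\text{for all }h,$$
*such that $u=\Lambda g+\xi$ with probability at least $1-4de^{-s^2/2}$.*

*Proof.* Clip each of $\sum_{j<i}\Omega_{ij}g_jD_j$ and $\sum_{j>i}\Omega_{ij}g_jD_j$ at magnitude $s\mu\|g\|$. Call the results $f_i^-$ and $f_i^+$, and set $\xi_i=D_i(f_i^-+f_i^+)$. Hoeffding's inequality bounds the probability that any clipping occurs.

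The sum $\sum_ih_iD_if_i^-$ is a martingale in increasing order of $i$, and $\sum_ih_iD_if_i^+$ is one in decreasing order. Each has exponential moment at most $e^{s^2\mu^2\|g\|^2\|h\|^2/2}$. Cauchy–Schwarz combines the two bounds. ∎

## B Proof of Theorem 3.1

### B.1 Proof of Lemma 3.2

Let $Z$ be a standard Gaussian vector. Call a law *strongly log-concave* if its density is $e^{-V}$ with $\nabla^2V\succeq I$. We use the following results.

- **(F1)** If $X$ is centered and $\mathbb P(|\langle h,X\rangle|>s)\le2e^{-s^2/2}$ for all unit $h$ and $s\ge0$, then $\mathbb EF(X)\le\mathbb EF(c_1Z)$ for all convex $F$, with $c_1$ universal (van Handel, 2025, Theorem 1.1).
- **(F2)** If $X$ is finitely supported and $\mathbb EF(X)\le\mathbb EF(Z/2)$ for all convex $F$, there is a coupling in which the law of $Z$ given $X$ is strongly log-concave with mean $X$ (Hua et al., 2026, Proposition 3.3).
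- **(F3)** Every strongly log-concave law is the law of $\Theta(Z)$ for a 1-Lipschitz map $\Theta$ (Caffarelli, 2000).

Take $L=1$ and let $f(y)=\mathcal L(x+y)-\mathcal L(x)-\langle\nabla\mathcal L(x),y\rangle$. The Hessian bounds are preserved by $f\mapsto a^{-2}f(a\,\cdot)$, so we may rescale $X$ freely.

*Step 1: strongly log-concave vectors.* Let $Y=\Theta(Z)$ as in (F3), with mean $\bar y$. For $v\in\mathbb R^d$ and $t\in[0,1]$, put $Y_t=v+\bar y+t(Y-\bar y)$. Let $Z_\varrho$ be a $\varrho$-correlated copy of $Z$. The Gaussian covariance identity gives
$$\frac d{dt}\mathbb Ef(Y_t)=\sum_i\operatorname{Cov}\big(Y_i,\partial_if(Y_t)\big)=t\int_0^1\mathbb E\operatorname{tr}\big[\nabla\Theta(Z_\varrho)^\top\nabla^2f(Y_t)\nabla\Theta(Z)\big]\,d\varrho.$$
This has magnitude at most $t\mathcal I$. Hence $\Phi(v)=\mathbb Ef(Y+v)-f(\bar y+v)$ satisfies $|\Phi|\le\mathcal I/2$ everywhere. As $\Phi$ is 2-smooth, $\|\nabla\Phi(0)\|^2\le4(\Phi(0)-\inf\Phi)\le4\mathcal I$. Thus
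$$|\mathbb Ef(Y)-f(\bar y)|\le\mathcal I/2,\qquad\|\mathbb E\nabla f(Y)-\nabla f(\bar y)\|\le2\sqrt{\mathcal I}.\tag{3}$$

*Step 2: the Gaussian case.* Since $\|\nabla^2f\|_F^2\le\mathcal I$, the Poincaré inequality and (3) give $\mathbb E\|\nabla f(Z)\|^2\le5\mathcal I$. The function $\|\nabla f\|$ is 1-Lipschitz, so Gaussian concentration gives $\|\nabla f(Z)\|_{L_p}\lesssim\sqrt{\mathcal I+p}$. The inequality $\|f(Z)-\mathbb Ef(Z)\|_{L_p}\lesssim\sqrt p\,\|\nabla f(Z)\|_{L_p}$ (Pisier, 1986) and (3) then give $\|f(Z)\|_{L_p}\lesssim\mathcal I+p$.

*Step 3: centered vectors of type $(0,2)$.* By (F1), after a constant rescaling $X$ is dominated by $Z/2$ in convex order. If $X$ is finitely supported, apply (3) conditionally in the coupling (F2):
$$|f(X)|\le\mathbb E[\,|f(Z)|\mid X]+\mathcal I/2,\qquad\|\nabla f(X)\|\le\mathbb E[\,\|\nabla f(Z)\|\mid X]+2\sqrt{\mathcal I}.$$
Jensen's inequality and Step 2 yield
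$$\|\mathsf R(x,x+X)\|_{L_p}\lesssim\mathcal I+p.\tag{4}$$
A general $X$ is the almost sure limit of its conditional expectations on refining finite partitions. These inherit convex domination, so Fatou's lemma extends (4).

*Step 4: general type.* If $\psi=0$, then $\|X\|\le r$ almost surely and smoothness suffices. Otherwise rescale to $\psi=1$. Let $\varsigma$ be independent of $X$, equal to each of $\pm1$ with probability $e^{-r^2}/2$, and zero otherwise. Then $\varsigma X$ is centered. It has type $(0,2)$ because $e^{-r^2/p}(r+\sqrt p)\le2\sqrt p$. Moreover,
$$\mathbb P\big(\mathsf R(x,x+X)>a\big)\le2e^{r^2}\,\mathbb P\big(\mathsf R(x,x+\varsigma X)>a\big).$$
Apply (4) and Markov's inequality with $p=r^2+s+1$. ∎

### B.2 Setup Shared by Both Theorems

**Normalization.** Replace $\mathcal L(x)$ by $\mathcal L(x\sqrt{\Delta/L})/\Delta$, $\eta$ by $\eta L$, and $(\kappa,\epsilon)$ by $(\kappa,\epsilon)\sqrt{L/\Delta}$. We may thus assume $L=\Delta=1$. Put
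$$\bar\sigma=\sigma/\sqrt{CK},\qquad\bar\epsilon=\epsilon/(\eta K).$$
Under either theorem, $\eta K\le1/2$, and both $1/\bar\epsilon$ and $\kappa/\bar\epsilon$ are at most $e^\ell$. Nonnegativity and smoothness give $\|\nabla\mathcal L\|^2\le2\mathcal L$, and likewise for each client.

Unless stated otherwise, we condition on $A_1,\dots,A_T$ obeying the bounds of Property 2. Let $\mathcal F_t$ be the history through round $t$. Call an event *negligible* if its probability is at most $e^{-M\lambda}$, where $M$ is a large constant. We discard $O(\lambda T^2)$ such events, of total probability at most $\delta/2$. The constant $c_0$ is chosen after all other constants.

**Local steps.** We use the following consequence of Juditsky and Nemirovski (2008, Theorem 2.1).

- **(F4)** If Euclidean martingale differences satisfy $\mathbb E[\exp(\|e_j\|^2/s^2)\mid\text{past}]\le\exp(1)$, then $\|\sum_{j\le N}e_j\|_{L_p}\lesssim s\sqrt{Np}$.

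Let $\hat g_t$ be the average of the $CK$ stochastic gradients of round $t$. SAFL is AMSGrad with inputs $R_t^\top R_t\hat g_t$ and stabilizer $\bar\epsilon$.

Let $e^c_k$ be the sampling errors of the round, and let $r_c=\max_k\|x^c_{t,k}-x_t\|$. Then
$$r_c\le\eta K\big(\|\nabla\mathcal L^c(x_t)\|+r_c\big)+\eta\sum_k\|e^c_k\|.$$
Suppose $\mathcal L(x_t)\le4$. Then $\frac1C\sum_c\|\nabla\mathcal L^c(x_t)\|\le\sqrt8$, so $\|\frac1C\sum_cr_c\|_{L_p}\lesssim\sqrt p\,\eta KG$. The vector $\hat g_t-\nabla\mathcal L(x_t)$ differs from the average sampling error by at most $\frac1C\sum_cr_c$. By (F4), given $\mathcal F_{t-1}$,
$$\|\hat g_t-\nabla\mathcal L(x_t)\|_{L_p}\lesssim\sqrt p\,(\bar\sigma+\eta KG),\qquad\|\mathbb E\hat g_t-\nabla\mathcal L(x_t)\|\lesssim\eta KG.\tag{5}$$

**A truncated run.** For a large constant $M_1$, put
$$\nu=M_1\sqrt\lambda\,(\bar\sigma+\eta KG)+1/T,\qquad\bar G=3+\nu\lesssim\sqrt\lambda\,G.$$
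We analyze the run that uses $g_t=\hat g_t\mathbf 1\{\|\hat g_t\|\le\bar G\}$ in place of $\hat g_t$. We will show that, outside the discarded events, this truncation never acts.

Write $y_t=R_tg_t$ and $u_t=R_t^\top y_t$, with $g_t=u_t=0$ for $t\le0$. Apply Lemma A.1 with $s\asymp\sqrt\ell$, given $\mathcal F_{t-1}$ and $g_t$. Outside a negligible event,
$$u_t=\Lambda_tg_t+\xi_t\quad\text{and}\quad\|u_t\|_\infty\lesssim\ell G\qquad\text{for all }t.\tag{6}$$

**A shadow sequence.** For the analysis only, round the entries of $y_t$ to multiples of $e^{-M_2\ell}$, with $M_2$ a large constant. Call the result $\tilde y_t$ the *message*. Since $\|y_t\|\le\sqrt{2d}\,\bar G$, it takes at most $e^{O(b\ell)}$ values. Put $\tilde u_t=D_tA_t^\top\tilde y_t$ and
$$\tilde v_t=\max_{s\le t}\,(1-\beta_2)\sum_{j\le s}\beta_2^{s-j}(A_j^\top\tilde y_j)^2,\qquad a_t=\frac1{\sqrt{\tilde v_t}+\bar\epsilon},$$
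with $a_t=1/\bar\epsilon$ for $t\le0$. The vectors $a_t$ are nonincreasing and depend only on the messages up to round $t$.

Let $n=\lceil M_2\ell\rceil$ and $\omega_k=\beta_1^k/\sum_{j=0}^{n-1}\beta_1^j$ for $0\le k<n$. Define
$$z_t=x_1-\kappa\sum_{j<t}c_{t,j}u_j,\qquad c_{t,j}=\sum_{k<n,\ j+k<t}\omega_ka_{j+k},\qquad q_t=\nabla\mathcal L(z_t).$$
This is the AMSGrad recursion with the same inputs $u_j$, a rounded preconditioner, and momentum of finite memory.

The square root of AMSGrad's second moment is 1-Lipschitz in its inputs for the sup norm. The momentum weights change by $2\beta_1^n$ in total, and $\|u_j\|\le2d\bar G$. For large $M_2$ it follows that
$$\|z_t-x_t\|\le2\kappa Td\bar G\Big(\frac{\sqrt{2b}\,e^{-M_2\ell}}{\bar\epsilon^2}+\frac{2\beta_1^n}{\bar\epsilon}\Big)\le\frac1{10T},\qquad\|\tilde u_t-u_t\|\le\min\{1,\bar\epsilon/2\}.\tag{7}$$
By (6), there is a deterministic $\bar u\lesssim\ell G$ such that
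$$1/(\bar\epsilon+\bar u)\le a_t\le1/\bar\epsilon.\tag{8}$$

**Safe rounds.** Call round $t$ *safe* if $\mathcal L(z_t)\le3$. In a safe round, $\|q_t\|\le\sqrt6$ and $\mathcal L(x_t)\le4$. By (5) and (7), outside negligible events every safe round satisfies
$$\|\hat g_t-q_t\|\le\nu,\quad\text{and hence}\quad g_t=\hat g_t.\tag{9}$$

For $\rho>0$, obtain $g_t^\rho$ and $\xi_t^\rho$ by multiplying $g_t$ and $\xi_t$ by $\mathbf 1\{\|g_t\|\le\rho\}$. Let $\bar g_t^\rho=\mathbb E[g_t^\rho\mid\mathcal F_{t-1}]$. If round $t$ is safe and $\rho\ge\|q_t\|+\nu$, then $g_t^\rho=\hat g_t$ except with conditional probability $e^{-M\lambda}\le T^{-2}$. In that case, (5) and Cauchy–Schwarz give
$$\|\bar g_t^\rho-q_t\|\lesssim\nu_0:=\eta KG+(1+\bar\sigma)/T.\tag{10}$$

### B.3 Estimates on an Interval

Types add under sums. They are preserved under multiplication by an indicator, or by a fixed vector with entries in $[0,1]$. A vector of norm at most $r$ has type $(r,0)$.

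We also need a **selection rule**. Suppose $X$ is selected in any way from at most $e^B$ random vectors of type $(0,\psi)$. Given any event of probability at least $e^{-B}$, it has type $(e^2\psi\sqrt B,e^2\psi)$. Indeed, for unit $h$, the conditional moment of $\langle h,X\rangle$ of order $p+B$ is at most $e^{2B}(\psi\sqrt{p+B})^{p+B}$.

Write $|v|_j^2=\kappa\langle v,a_{j-1}v\rangle$.

**Lemma B.1.** *Fix $1\le s<t\le T+1$, $\rho,\alpha>0$ and $\chi\in(0,1]$. Put $\gamma=\kappa\alpha$ and*
$$S=\kappa\sum_{j=s}^{t-1}a_{j-1}\Lambda_j\bar g_j^\rho,\qquad W=\rho^2\big[(t-s)(\Gamma+\chi^2\ell^3\mu^2b)+\Gamma_0\big].$$
*Outside a negligible event, whenever (6) holds and*
$$\|g_j\|\le\rho\ \ (s-n<j<t),\qquad a_{s-n}\le\alpha,\qquad a_{t-1}\ge(1-\chi)a_{s-1},\tag{11}$$
*we have*
$$\|q_t-q_s\|^2\lesssim\|S\|^2+\gamma^2W,\tag{12}$$
$$\mathcal L(z_t)-\mathcal L(z_s)\le-\langle q_s,S\rangle+O\big(|q_s|_s\sqrt{\gamma W}+\|S\|^2+\gamma^2W\big).\tag{13}$$

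*Proof.* *Step 1: a fixed anchor.* Condition on $\mathcal F_{s-n}$ and assume $a_{s-n}\le\alpha$. The messages of rounds $s-n+1,\dots,s-1$ have $e^{O(b\ell^2)}$ joint values. For a suitable $B_0\asymp b\ell^2$, the values of probability below $e^{-B_0}$ have negligible total mass. Condition also on any other value, and call this event $\mathcal A$. On $\mathcal A$, both $a_{s-1}$ and
$$P=x_1-\kappa\sum_{j\le s-n}c_{s,j}u_j$$
are fixed. Also, $c_{t,j}=c_{s,j}$ for $j\le s-n$.

*Step 2: sums whose coefficients depend on the messages.* Put $u_j^\rho=\Lambda_jg_j^\rho+\xi_j^\rho$. Under the hypotheses, it equals $u_j$ for $s-n<j<t$.

Consider a sum $\sum_je_ju_j^\rho$ over at most $N$ of these rounds. Suppose that, given $\mathcal F_{s-n}$, the coefficient vectors are functions of at most $N+2n$ messages, and that $\sum_je_j^2\le m^2$ in every coordinate. We claim that, given $\mathcal A$, the sum has type $(r,\psi)$ with
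$$r^2\lesssim m^2\rho^2\mu^2b\ell^2(N+n),\qquad\psi^2\lesssim m^2\rho^2\mu^2\ell.\tag{14}$$

Coordinatewise Cauchy–Schwarz gives $\|\sum_je_j\Lambda_jg_j^\rho\|^2\le4m^2N\rho^2$, and $\mu^2b\ge1$. Before conditioning on $\mathcal A$, iterating Lemma A.1 shows that $\sum_je_j\xi_j^\rho$ has type $(0,O(m\rho\mu\sqrt\ell))$ for each fixed coefficient sequence. The selection rule with $B\asymp(N+n)b\ell$ proves (14).

*Step 3: decomposition.* Under the hypotheses, $z_s=P-\gamma X_0$, where
$$X_0=\sum_{s-n<j<s}(c_{s,j}/\alpha)\,u_j^\rho.$$
For $s\le j<t$, define
$$\hat a_j=\frac{a_{j-1}}{a_{s-1}},\qquad\pi_j=\sum_{k<n,\ j+k<t}\omega_k,\qquad e_j=\sum_{k<n,\ j+k<t}\omega_k\frac{a_{j-1}-a_{j+k}}{a_{s-1}}.$$
Then $c_{t,j}/a_{s-1}=\pi_j\hat a_j-e_j$. Hence $z_t=z_s-S-\kappa a_{s-1}X$, where $X=X_1+\dots+X_5$ and
$$X_1=\sum_{s-n<j<s}\frac{c_{t,j}-c_{s,j}}{a_{s-1}}u_j^\rho,\qquad X_2=-\sum_{j=s}^{t-1}e_ju_j^\rho,\qquad X_3=\sum_{j=s}^{t-1}\pi_j\hat a_j\xi_j^\rho,$$
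$$X_4=\sum_{j=s}^{t-1}\hat a_j\Lambda_j(g_j^\rho-\bar g_j^\rho),\qquad X_5=\sum_{j=s}^{t-1}(\pi_j-1)\hat a_j\Lambda_jg_j^\rho.$$

We bound these vectors in turn.

- The coefficients of $X_0$ and $X_1$ lie in $[0,1]$ and involve only messages before round $s+n$. So (14) applies with $m^2=N=n$.
- In $X_2$, reset the $e_j$ to zero on message sequences that violate the last condition of (11). Monotonicity gives $0\le e_j\le\chi$, and telescoping gives $\sum_je_j\le n\chi$. So (14) applies with $m^2=n\chi^2$ and $N=t-s$.
- The coefficients of $X_3$ are predictable, and $\mathcal A\in\mathcal F_{s-1}$. By Lemma A.1, its type is $(0,O(\rho\mu\sqrt{\ell(t-s)}))$.
- By (F4), $\|X_4\|\lesssim\rho\sqrt{\lambda(t-s)}$ outside a negligible event. Reset $X_4$ to zero on that event.
- Since $\pi_j=1$ for $j\le t-n$, we have $\|X_5\|\le2n\rho$.

Thus, given $\mathcal A$, both $X_0$ and $X$ have type $(r,\psi)$ with
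$$r^2\lesssim\rho^2\big[(t-s)(\lambda+\chi^2\ell^3\mu^2b)+\ell^4\mu^2b\big],\qquad\psi^2\lesssim\rho^2\mu^2\ell\,(t-s+\ell).$$
Since $\mathcal I+\lambda\le2\mathcal I\ell$, we get $r^2+\psi^2(\mathcal I+\lambda)\lesssim W$.

*Step 4: expansion at the anchor.* Let $q_P=\nabla\mathcal L(P)$. By Lemma 3.2 and Markov's inequality, outside a negligible event,
$$\mathsf R(P,z_s)+\mathsf R(P,z_t+S)\lesssim\gamma^2W,\qquad\kappa|\langle a_{s-1}q_P,X\rangle|\lesssim|q_P|_s\sqrt{\gamma W}.$$
Smoothness gives $\mathsf R(P,z_t)\lesssim\mathsf R(P,z_t+S)+\|S\|^2$. This proves (12), and also (13) with $q_P$ in place of $q_s$. Since $\|q_P-q_s\|^2\lesssim\gamma^2W$, replacing $q_P$ by $q_s$ costs $O(\|S\|^2+\gamma^2W)$. ∎

### B.4 Descent over Blocks

The next lemma is deterministic. Let $\theta$, and then $\vartheta_0\le1/4$, be small enough constants. Suppose $\gamma=\kappa\alpha\le\theta$, and split $[t_0,t_1)$ into blocks of length $w=\lfloor\theta/\gamma\rfloor$, the last possibly shorter.

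Suppose each block $J=[s,s')$ has a scale $\rho_J$ for which (11)–(13) hold for all $t\in(s,s']$. Let $W_J$ be the value of $W$ at $t=s'$, and put
$$U_J=\sum_{j\in J}|q_j|_j^2,\qquad B_J=\gamma\sum_{j\in J}\|\bar g_j^{\rho_J}-q_j\|^2,\qquad o_J=\max_{s\le t\le s'}\|q_t-q_s\|.$$

**Lemma B.2.** *We have $o_J^2\lesssim\theta(U_J+B_J)+\gamma^2W_J$. Moreover, for $0<\vartheta\le\vartheta_0$,*
$$\mathcal L(z_{t_1})+\frac1{16}\sum_JU_J\le(1+2\vartheta)\mathcal L(z_{t_0})+O\Big(\sum_JB_J+\frac{\gamma^2}\vartheta\sum_JW_J\Big).\tag{15}$$

*Proof.* For every $t\in(s,s']$, Cauchy–Schwarz gives
$$\|S\|^2\le4w\gamma\sum_{j\in J}|\bar g_j^{\rho_J}|_j^2\le8\theta(U_J+B_J).$$
The bound on $o_J$ follows from (12).

Now take $t=s'$. In each term of $\langle q_s,S\rangle$, expand $q_s$ and $\bar g_j^{\rho_J}$ around $q_j$. Since $\frac12I\preceq\Lambda_j\preceq2I$, Young's inequality gives
$$\langle q_s,S\rangle\ge\tfrac14U_J-O(\theta o_J^2+B_J).$$
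For small $\theta$, (13) and another use of Young's inequality yield
$$\mathcal L(z_{s'})-\mathcal L(z_s)\le-\tfrac18U_J+\vartheta|q_s|_s^2/\gamma+O(B_J+\gamma^2W_J/\vartheta).$$

For the first block, $|q_s|_s^2/\gamma\le\|q_s\|^2\le2\mathcal L(z_{t_0})$. Every later block has a full predecessor $J'$. Monotonicity of $a_j$ gives
$$w|q_s|_s^2\le\sum_{j\in J'}|q_s|_j^2\le2U_{J'}+8\theta o_{J'}^2.$$
As $\gamma w\ge\theta/2$, it follows that $|q_s|_s^2/\gamma\lesssim U_{J'}+B_{J'}+\gamma^2W_{J'}$. Summing over blocks with $\vartheta_0$ small proves (15). ∎

### B.5 Completing the Proof of Theorem 3.1

Take $\alpha=1/\bar\epsilon$, so that $\kappa\alpha$ is the theorem's $\gamma$, and take $\chi=\bar u/\bar\epsilon$. Note that $\Gamma\le\Gamma_0$. For small $c_0$, condition (1) gives
$$\chi\le\tfrac12,\qquad\chi^2\ell^3\mu^2b\le1,\qquad\max\{n,\Gamma_0\}\le w\le T,$$
and
$$\gamma\Gamma+\gamma^2\Gamma T\nu^2+\gamma T\nu_0^2\lesssim c_0.\tag{16}$$
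For the last term we used $\gamma\bar\sigma^2/T\le\gamma^2\bar\sigma^2$. By (8), the last two conditions of (11) always hold, and $|v|_j^2\ge\gamma\|v\|^2/2$.

Apply Lemma B.1 to all intervals and all scales $2^k\nu$ with $0\le k\le\log_2(8T)$. We prove by induction that every round is safe. Round 1 is safe. Assume that all rounds before $t$ are safe, and split $[1,t)$ into blocks.

Let $Q_J=\max_{j\in J}\|q_j\|\le\sqrt6$. Let $\rho_J$ be the least scale that is at least $\nu+\max\{Q_J,Q_{J'}\}$, with $Q_{J'}=0$ for the first block. By (9) and $w\ge n$, condition (11) holds. By (10) and (16), $\sum_JB_J\lesssim c_0$. Moreover,
$$\Sigma:=\gamma^2\sum_JW_J\lesssim\gamma^2w\Gamma\sum_J(Q_J^2+\nu^2)\lesssim c_0\Big(1+\sum_JQ_J^2\Big).$$

For a full block,
$$Q_J^2\lesssim U_J/(\gamma w)+o_J^2\lesssim U_J+B_J+\gamma^2W_J,$$
while the last block has $Q_J^2\le6$. Hence $\Sigma\lesssim c_0(1+\sum_JU_J+\Sigma)$, and so $\Sigma\lesssim c_0(1+\sum_JU_J)$. Inserting this in (15) with $\vartheta=\vartheta_0$ gives
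$$\mathcal L(z_t)+\frac1{32}\sum_{j<t}|q_j|_j^2\le3.$$

This closes the induction. By (9), the truncated run coincides with SAFL. At $t=T+1$ we obtain $\sum_{j\le T}\|q_j\|^2\le192/\gamma$, and (7) transfers the bound to the iterates $x_j$. ∎

## C Convergence with a Vanishing Stabilizer (Proof of Theorem 4.1)

We keep the setup of Appendix B.2. Here $\nu_0\lesssim G/\sqrt T$.

**Lemma C.1.** *If $\beta_1^2<\beta_2$, then for each $t$, outside a negligible event,*
$$\mathcal L(z_{t+1})-\mathcal L(z_t)\lesssim\kappa\ell^{3/2}\sqrt b\,\|q_t\|+\kappa^2\ell^3(\mathcal I+b).$$

*Proof.* Use the anchor $P$ and event $\mathcal A$ from Lemma B.1 with $s=t$. Let $t'\in\{t,t+1\}$. By (7), the vector $(P-z_{t'})/\kappa$ lies within distance $n$ of
$$\sum_{t-n<j<t'}D_j\big(c_{t',j}A_j^\top\tilde y_j\big).$$
Given $\mathcal F_{t-n}$, the bracketed vectors are functions of $n$ messages. Since $\tilde v_{j+k}\ge(1-\beta_2)\beta_2^k(A_j^\top\tilde y_j)^2$, their entries are bounded by
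$$(1-\beta_2)^{-1/2}\sum_k\omega_k\beta_2^{-k/2}\lesssim1.$$

For each fixed message sequence, the sum is a Rademacher series of type $(0,O(\sqrt n))$. By the selection rule, $(P-z_{t'})/\kappa$ has type $(O(\sqrt{b\ell^3}),O(\sqrt\ell))$ given $\mathcal A$. Lemma 3.2 and Markov's inequality give
$$\mathsf R(P,z_{t'})\lesssim\kappa^2\ell^3(\mathcal I+b),\qquad|\langle q_P,z_{t+1}-z_t\rangle|\lesssim\kappa\sqrt{b\ell^3}\,\|q_P\|.$$
Finally, $\|q_P\|\le\|q_t\|+\mathsf R(P,z_t)^{1/2}$. ∎

**Scales.** Let $\rho_k=2^kG/\sqrt{p_0T}$ for $0\le k\le k_*$, where $k_*\lesssim\lambda$ is the first index with $\rho_{k_*}\ge\bar G$. Let $N=\lceil M_3\ell/p_0\rceil$ for a large constant $M_3$. Let $\tau_k$ be the $N$-th round with $\|g_t\|>\rho_k$, or $T+1$ if there is none. Then $\tau_0\le\dots\le\tau_{k_*}=T+1$. Put $p_{t,k}=\mathbb P(\|g_t\|>\rho_k\mid\mathcal F_{t-1})$.

Outside negligible events, for every $k$,
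$$a_{\tau_k}\lesssim\sqrt b/\rho_k\ \text{ if }\tau_k\le T,\qquad\sum_{t\le\min\{\tau_k,T\}}p_{t,k}\lesssim N.\tag{17}$$

For the first claim only, we do not condition on the $A_t$. Each $R_t$ is independent of $g_t$ and the past. By Property 3, the probability that $N$ exceedances occur and coordinate $i$ has $|u_{t,i}|<\rho_k/(2\sqrt b)$ at each of the first $N$ is at most $(1-p_0)^N$. Take a union bound over $i$. By (7), one successful round gives $\sqrt{\tilde v_{t,i}}+\bar\epsilon\ge\sqrt{1-\beta_2}\,\rho_k/(2\sqrt b)$, and monotonicity preserves this bound.

For the second claim, stop the supermartingale $\exp\sum_{j\le t}\big(p_{j,k}/2-\mathbf 1\{\|g_j\|>\rho_k\}\big)$ at $\min\{\tau_k,T\}$ and apply Markov's inequality.

In a safe round, (10) with $\rho=\bar G$ implies
$$\|\bar g_t^{\rho_k}-q_t\|\lesssim\nu_0+\bar Gp_{t,k},\quad\text{and so}\quad\|q_t\|\lesssim\rho_0+\nu_0+\bar Gp_{t,0}.\tag{18}$$

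**Classification of rounds.** Call $t$ *marked* if $\|g_t\|>\rho_k$ and $t\le\tau_k$ for some $k$. There are at most $N_1=(k_*+1)N\lesssim\ell^2/p_0$ marked rounds, and they include every $\tau_k\le T$. Call $t$ *regular* if $t>\tau_0$ and none of $t-n,\dots,t$ is marked.

The regular rounds form at most $N_1$ maximal intervals. For such an interval $[t_0,t_1)$, the set $[t_0-n,t_1)$ contains no marked round. It therefore lies strictly between $\tau_{k-1}$ and $\tau_k$ for some $k\ge1$. On this set $\|g_j\|\le\rho_k$. By (17), $a_{t_0-n}\le\alpha_k$ for a deterministic $\alpha_k\asymp\sqrt b/\rho_k$. Thus (11) holds with $(\rho,\alpha,\chi)=(\rho_k,\alpha_k,1)$. Also $\kappa\alpha_k\lesssim c_0$, so Lemma B.2 applies.

Apply Lemma B.1 to all intervals with these parameters, and Lemma C.1 to all rounds. Assume inductively that all rounds before $t$ are safe. The sums below run over those rounds.

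**Regular rounds.** Use (15) on each regular interval with $\vartheta=\vartheta_0/N_1$. Each block has $(\kappa\alpha_k)^2W_J\lesssim\kappa^2b\Gamma_0|J|$. These terms contribute in total
$$O(N_1\kappa^2b\Gamma_0T)=O(\ell^6\kappa^2\mathcal JT)=O(c_0^2).$$
By (17) and (18), the bias terms contribute
$$\sum_JB_J\lesssim\sum_k\frac{\kappa\sqrt b}{\rho_k}\big(T\nu_0^2+\bar G^2N\big)\lesssim\kappa\ell^2G\sqrt{bT/p_0}\lesssim c_0.$$

**Other rounds.** Use (18) for rounds up to $\tau_0$, and $\|q_j\|\le\sqrt6$ for the at most $(n+1)N_1$ remaining ones. Since $\min\{T,x\}\le\sqrt{Tx}$,
$$\sum_{j\text{ not regular}}\|q_j\|\lesssim T(\rho_0+\nu_0)+\bar G\sqrt{TN}+\sqrt{TnN_1}\lesssim\ell^{3/2}G\sqrt{T/p_0}.\tag{19}$$
The bounds of Lemma C.1 for these rounds therefore sum to
$$O\big(\kappa\ell^3G\sqrt{bT/p_0}+\kappa^2\ell^3(\mathcal I+b)T\big)=O(c_0).$$

**Conclusion.** Chaining the inequalities in time order gives
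$$\mathcal L(z_t)+\frac1{16}\sum_{j<t,\ j\text{ regular}}|q_j|_j^2\le\Big(1+\frac{2\vartheta_0}{N_1}\Big)^{N_1}\big(1+O(c_0)\big)\le3.$$
Every round is thus safe, and the truncation never acts. By (8), the regular rounds contribute $O((\bar\epsilon+\ell G)/\kappa)$ to $\sum_j\|q_j\|^2$. By (19) and $\|q_j\|\le\sqrt6$, the others contribute $O(1/\kappa)$. Applying (7) and undoing the normalization proves the theorem. ∎

Corollary 2 follows because dense sketches have $\mathcal J\lesssim\ell(\mathcal IL\Delta+bG^2)$.

## D Proof of Proposition 5.1

**The sketch.** Let $R=r^\top$, where $r\in\{\pm1\}^d$ has $k$-wise independent uniform entries and $k=\lceil d^{2/3}\rceil+2$. Random polynomials over a binary field give such a law with support of size at most $(2d)^k$. It satisfies $\mathbb Err^\top=I$.

To check (2), put $a=\log(d/\delta)$. If $a>d^{2/3}$, the event is empty because $\|rr^\top-I\|<d$. Otherwise choose an even $p\in[a,a+2]$. Since $p\le k$, we have $\mathbb E\langle r,v\rangle^p\le p^{p/2}$ for unit $v$. So with probability at least $1-2\delta$, both $|\langle r,v\rangle|$ and $|\langle r,h\rangle|$ are at most $e\sqrt p$. The deviation is then at most $e^2(a+2)+1$, which is below $a^{3/2}$ for large $d$.

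**An ideal trajectory.** Run SAFL as if every gradient were the first basis vector $\mathbf e_1$. Its inputs $u_j=r_{j,1}r_j$ are sign vectors with first entry $1$. The preconditioner is the deterministic scalar $a_t=1/(\sqrt{1-\beta_2^t}+\epsilon/\eta)$. With $s=\kappa a_1$ and $\varpi=(1-\beta_1)\sqrt{1-\beta_2}$,
$$x_t=-s\sum_{j<t}\varpi_{t,j}u_j,\qquad\varpi_{t,j}=\sum_{i=0}^{t-j-1}(1-\beta_1)\beta_1^i\frac{a_{j+i}}{a_1}\in[\varpi,1].$$
Put $\theta_t=\sum_{j<t}\varpi_{t,j}$ and $\varrho_t=\sum_{j<t}\varpi_{t,j}^2$. The first coordinate of $x_t$ is $-s\theta_t$, and
$$0\le\theta_{t+1}-\theta_t\le1,\qquad\varrho_{t+1}-\varrho_t\ge\varpi^2.$$

Fix a smooth bounded $\phi\ge0$, with bounded first two derivatives and $\phi'=1$ on $[-1,1]$. If $sT\le1$, the loss $\phi(x^{(1)})$ proves the claim. Assume from now on that $sT>1$.

Let $y(x)=(x^{(2)},\dots,x^{(d)})/(s\sqrt{d-1})$. Then $\|y(x_t)\|^2$ is an average of $d-1$ pairwise independent variables in $[0,T^2]$ with mean $\varrho_t$. By Chebyshev's inequality, with probability $1-O(T^5/d)$,
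$$\big|\|y(x_t)\|^2-\varrho_t\big|\le\varpi^2/10\qquad\text{for all }t\le T.\tag{20}$$

**The loss.** Let $\mathcal Y$ be the set of all possible values of $y(x_t)$ for $t\le T$. Its points have norm at most $T$, and $\log|\mathcal Y|\lesssim Td^{2/3}\log d$. With $B=10\varpi^{-2}\log(2|\mathcal Y|)$, define
$$H(y)=\frac1B\log\sum_{y'\in\mathcal Y}\exp\Big(B\big(2\langle y',y\rangle-\|y'\|^2\big)\Big).$$
On $\mathcal Y$ we have $0\le H(y)-\|y\|^2\le\varpi^2/10$. Everywhere, $\|\nabla H\|\le2T$. The Hessian is $4B$ times the covariance of a distribution on $\mathcal Y$, so $\|\nabla^2H\|_*\le4BT^2$.

Choose a smooth $\Psi$ with $|\Psi'|,|\Psi''|\lesssim1$ that equals $\theta_t$ within distance $\varpi^2/4$ of $\varrho_t$, for each $t\le T$. Set
$$F(x)=s\,\Psi\big(H(y(x))\big),\qquad\mathcal L(x)=\phi\big(x^{(1)}+F(x)\big).$$
Using $1/s<T\le d^{1/13}$,
$$\|\nabla F\|\lesssim\frac T{\sqrt d}=o(1),\qquad\|\nabla^2F\|_*\lesssim\frac{BT^2}{sd}\lesssim\frac{T^4\log d}{d^{1/3}}=o(1).$$
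The stated bounds on $\mathcal L$ follow from the chain rule.

On the event (20), every ideal iterate has $F(x_t)=s\theta_t$ and $\nabla F(x_t)=0$. Hence $\nabla\mathcal L(x_t)=\phi'(0)\mathbf e_1=\mathbf e_1$. By induction, SAFL on $\mathcal L$ follows the ideal trajectory, and its gradient has norm one in every round. ∎
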